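\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{The limit law of the mode selected by the model-free generalized fiducial upper risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The mode selected by the MFGF upper risk}
\institute{}
\maketitle

\begin{abstract}
The model-free generalized fiducial (MFGF) upper risk of \cite{wl2024} modifies the empirical risk by adding two boundary losses and discarding the smallest loss. We ask how its minimizer behaves when the discarded term is decisive. For logarithmic loss over all unimodal densities, the empirical risk is unbounded below, whereas the upper risk has a minimizer. We derive the limit distribution of the mode of this minimizer. The rate is the minimax rate, $n^{-1/5}$ at a quadratic peak, but the estimator randomizes itself in the limit: given the Brownian motion that describes the data near the peak, it is a draw from a nonatomic random measure. That measure is a critical multiplicative chaos, in which the profile criterion enters with exponent $2/3$.
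\keywords{Dempster--Hill procedure; log-correlated field; mode estimation; shape constraint; upper prevision.}
\end{abstract}

\section{Introduction}

A decision can be made without a model by minimizing an upper expectation of the loss. \cite{wl2024} build such a criterion from the MFGF predictive distribution of \cite{williams2023}. In their main example it is the empirical risk with two boundary losses added and the smallest loss removed. For bounded losses this is a change of order $1/n$, and they deduce that the upper risk is consistent when the empirical risk is. Our question is what the minimizer does when the empirical risk fails because of that smallest loss. The natural case is unimodal density estimation, where a spike at one observation makes the likelihood infinite.

We show that, at a peak of order $k>1/2$, the mode of the minimizer has a limit distribution at the rate $n^{-1/(2k+1)}$, and we identify it (Theorem~\ref{thm:mode}). No tuning parameter and no knowledge of $k$ is involved. The limit has an unusual form because the profile criterion is a log-correlated field. Its maximum is decided by the spacings at all scales, including those that disappear in the Brownian limit (Theorem~\ref{thm:peaks}).

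Leaving the modal observation out of the unimodal likelihood was proposed by \cite{bickel1996}, who obtained a suboptimal rate for the mode. Other remedies are studied in \cite{birge1997} and \cite{shao2001}, and \cite{shoung2001} give nearly optimal rates for the regression analogue. The rate $n^{-1/(2k+1)}$ is minimax and is attained by a multiscale histogram method \citep{arias2022}. Limit laws are known for window estimators \citep{chernoff1964} and for the log-concave maximum likelihood estimator \citep{brw2009}; both are functionals of a Brownian path. We know of no earlier limit law for a mode fitted by likelihood or least squares under unimodality alone. Our barrier and change-of-measure arguments are adapted from branching processes \citep{bramson1978,aidekon2013}, and the form of the answer parallels results for Gaussian fields \citep{drsv2014,biskup2016}. Our field is neither Gaussian nor indexed by a tree, so we prove the required estimates directly.

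\section{Background on the MFGF upper risk}

Let $Y_1,\dots,Y_n$ be iid with density $f$ on $[a,b]$, and put $Y_{(0)}:=a$ and $Y_{(n+1)}:=b$. With the identity as nonconformity score, the focal sets are the \emph{cells} $A_i:=(Y_{(i-1)},Y_{(i)})$, and the upper risk is
\begin{equation}\label{eq:risk}
\risk_\mu(\vartheta)=\frac1{n+1}\sum_{i=1}^{n+1}\sup_{y\in A_i}\ell(\vartheta,y).
\end{equation}
For losses convex in $y$, \cite{wl2024} reduce this to
\[
(n+1)\risk_\mu(\vartheta)=\sum_{i=0}^{n+1}\ell(\vartheta,Y_{(i)})-\min_{i}\ell(\vartheta,Y_{(i)}).
\]
The reduction needs only a continuous loss that first falls and then rises.

A density $\vartheta$ on $[a,b]$ has \emph{mode} $y$ if it is nondecreasing on $[a,y)$ and nonincreasing on $(y,b]$. We minimize \eqref{eq:risk} over all densities having a mode, with $\ell(\vartheta,y):=-\log\vartheta(y)$, and let $\hat y_n$ be any mode of any minimizer. Throughout, $c$ and $C$ are positive constants that may change from line to line.

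\section{Locating a mode with imprecision}

\subsection{The profile upper risk}

Call the endpoints of the cells \emph{sites}, and label them by consecutive integers so that cell $i$ lies between sites $i-1$ and $i$. For numbers $X_i$ proportional to the cell lengths, put
\[
\Sigma_s(p,r]:=\sum_{p<i\le r}(s-X_i),\qquad \hat V_j(s):=\max_{p\le j\le r}\Sigma_s(p,r].
\]
The smallest maximizing interval, called \emph{optimal}, grows with $s$. The next lemma is a level-set representation of the kind used by \cite{polonik1998}.

\begin{lemma}[profile upper risk]\label{lem:profile}
The maximum of $-(n+1)\risk_\mu$ over densities with mode at site $j$ is $\int_0^\infty\{\hat V_j(s)-\hat V_0(s)\}s^{-2}ds$ plus a term free of $j$. A global minimizer of $\risk_\mu$ exists, and $\hat y_n$ lies in a closed cell adjacent to a maximizing site.
\end{lemma}

\begin{proof}
With $g_i:=\inf_{A_i}\vartheta$, we maximize $\sum\log g_i$ subject to $\sum g_i|A_i|\le1$, over the cone of sequences that rise up to site $j$ and fall after it. Every such sequence meeting the constraint with equality comes from a step density. Optimizing over a scalar multiple shows that, up to a constant, the value is the maximum of $\sum(\log g_i-g_iX_i)$ over the cone.

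Fix $s^*>\max X_i$. We may assume $g_i\ge1/s^*$, and then the last sum is a constant plus $\int_0^{s^*}\sum_{i:1/g_i\le s}(s-X_i)s^{-2}ds$. The sets $\{i:1/g_i\le s\}$ range over the increasing families of intervals containing site $j$, and the optimal intervals maximize the integrand for every $s$. Finally, if $\vartheta$ has a mode inside a cell, then $(g_i)$ belongs to the cone of one of its endpoints. \qed
\end{proof}

\subsection{The profile of a flat density}

Let $E_i$, $i\in\mathbb Z$, be independent standard exponentials. For $s<1$, define $V_j(s)$ as $\hat V_j(s)$ with $E_i$ in place of $X_i$. It is the sum of independent left and right maxima, $V_j^-(s)+V_j^+(s)$. For a large real $m$, put
\[
\delta:=m^{-1/2},\quad T:=\lfloor\log m\rfloor,\quad s_0:=0,\quad s_t:=1-\delta e^{(T-t)/2}\quad(t\ge1),
\]
so that $1-s_t\asymp e^{-t/2}$. We study the field $F_j(T)$, where $F_j(t):=\int_0^{s_t}V_j(s)s^{-2}ds$. The index $j$ is omitted when one site is considered.

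Cut the partial sums of $(E_i)$ on each side of $j$ at the vertices of their convex minorant, and call the pieces \emph{faces}. By \citet[Theorem 9]{ap2011}, the faces on each side form a Poisson process of path segments. Those with length $l$ and slope in $d\sigma$, $\sigma<1$, have intensity $l^{-1}\prob\{(E_1+\dots+E_l)/l\in d\sigma\}$. The optimal interval at $s$ is the union of the faces with $\sigma<s$, so $V(s)=\sum l(s-\sigma)_+$.

Give a face the \emph{weight} $lI(\sigma)$, where $I(\sigma):=\sigma-1-\log\sigma$, and the \emph{level} $t$ if $\sigma\in(s_{t-1},s_t]$. Let $\xi_t$ be the total weight at level $t$, let $H(t):=\xi_1+\dots+\xi_t$, and let $L(t)$ be the length of the optimal interval at $s_t$. Since $I(\sigma)=\int_\sigma^1(s-\sigma)s^{-2}ds\ge(1-\sigma)^2/2$, for $t\ge1$ we have
\[
Z(t):=H(t)-F(t)=\sum_{\sigma\le s_t}l\int_{s_t}^1\frac{s-\sigma}{s^2}\,ds=V(s_t)(s_t^{-1}-1)+L(t)I(s_t)
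\]
and
\begin{equation}\label{eq:Z}
c\{e^{-t/2}V(s_t)+e^{-t}L(t)\}\le Z(t)\le\sum_{i\le t}\min\{1,Ce^{-(t-i)/2}\}\xi_i .
\end{equation}

The weights $w$ at level $t$ have intensity
\[
\sum_l\frac{2l^le^{-l}}{l!}\,\frac{e^{-w}}{l(1-\sigma)}\,dw,
\]
summed over the $l$ for which $\sigma=I^{-1}(w/l)$ has level $t$. For $t=1$ the density is at most $Ce^{-w}$. For $t\ge2$, the range of $l$ has endpoint ratio $e+O(e^{-t/2})$, and $1-\sigma=(2w/l)^{1/2}\{1+O(e^{-t/2})\}$. By Stirling's formula the density is then at most $Cw^{-1/2}e^{-w}$, and equals $(\pi w)^{-1/2}e^{-w}\{1+O(e^{-t/2})\}$ for $w\ge e^{-t/2}$.

Hence the independent variables $\xi_t$ approach a compound Poisson variable $\xi$ with
\[
\psi(\lambda):=\log\E e^{\lambda\xi}=(1-\lambda)^{-1/2}-1.
\]
For each $\lambda<1$, the error is $O(e^{-t/4})$ in total variation weighted by $e^{\lambda\xi}$, and \eqref{eq:Z} gives $\sup_t\E e^{\lambda Z(t)}<\infty$. Set
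\[
\beta:=\tfrac23,\qquad v:=\psi'(\beta)=\tfrac{3\sqrt3}2,\qquad \alpha_T:=vT-\tfrac94\log T.
\]
The value of $\beta$ is dictated by the identity $\beta v-\psi(\beta)=1$. Let $\Q$ tilt each level $t\le T$ by $e^{\beta\xi_t}$. Under $\Q$ the levels remain independent, and $H(t)-vt$ is a centered walk plus a bounded deterministic sequence.

\begin{lemma}[ballot estimates]\label{lem:ballot}
Let $S_i$ be the partial sums of independent centered $\eta_i$ with $\E\eta_i^2\ge\theta$ and $\E e^{2\theta|\eta_i|}\le1/\theta$. For $x\ge0$, let $\tau$ be the first $i$ with $S_i<-x-2i^{1/8}$. With constants depending only on $\theta>0$,
\[
\E[S_d^+;\tau>d]\le C(1+x),\qquad\prob(\tau>d)\le C(1+x)d^{-1/2}.
\]
For large $d$, also $\prob(\min_{i\le d}S_i\ge-1,\ c\le S_d/\sqrt d\le1/c)\ge cd^{-1/2}$.
\end{lemma}

\begin{proof}
The Lipschitz function $\Phi(u):=(u+1-e^{-\theta u})_+$ lies between $u_+$ and $u+1-e^{-\theta u}+Ce^{-2\theta u}$. As $\E e^{-\theta\eta_i}\ge1+c$, we have $\E\Phi(u+\eta_i)\le\Phi(u)$ for all $u$ above some $u_0\ge0$. Optional stopping for $\Phi(u_0+x+2i^{1/8}+S_i)$ gives
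\[
\E[S_d^+;\tau>d]\le C\{1+x+\E(\tau\wedge d)^{1/8}\}.
\]
By Harris's inequality, the left side is at least $\prob(\tau>d)\E S_d^+\ge c\sqrt d\,\prob(\tau>d)$. Thus $\prob(\tau>d)\le C(1+x)d^{-3/8}$, so $\E\tau^{1/8}\le C(1+x)$, and both upper bounds follow.

For the first time $\tau'$ below $-1$, optional stopping gives $\E[1+S_d;\tau'>d]\ge1$ and $\E[(1+S_d)^2;\tau'>d]\le1+C\E(\tau'\wedge d)\le C\sqrt d$. Values of $S_d/\sqrt d$ outside $[c,1/c]$ therefore contribute $O(c+d^{-1/2})$ to the first expectation, which proves the lower bound. \qed
\end{proof}

Put $G(t):=F(t)-\alpha_Tt/T$, $W(t):=H(t)-\alpha_Tt/T$, $\bar t:=\min(t,T-t)$ and $\omega(t):=\bar t^{1/8}$. For $0\le t_1\le t_2\le T$, $d:=t_2-t_1$ and $U(t):=x+W(t)-W(t_1)$, we claim that
\begin{multline}\label{eq:master}
\prob\{U(t)\ge-\omega(t)\text{ on }[t_1,t_2],\ U(t_2)\ge z\}\\
\le C\{1+|x|+\omega(t_1)\}\{1+|z|+\omega(t_2)\}\,e^{\beta(x-z)-d}\epsilon_d,
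\end{multline}
where $\epsilon_d:=\{T^{d/T}/(1+d)\}^{3/2}\le C$.

Indeed, on these levels $d\prob/d\Q\le Ce^{\beta\{x-U(t_2)\}-d}T^{3d/(2T)}$. Confine $U(t_2)$ to a unit interval. Apply Lemma~\ref{lem:ballot} to the first third of the walk and to the reversed last third; the drift $\frac94i\log T/T$ is at most $i^{1/8}$. By the Berry--Esseen theorem, the middle third falls in a given unit interval with probability $O(d^{-1/2})$. Summing over the unit intervals above $z$ gives \eqref{eq:master}.

The bound also holds with $G$ in place of $W$. This is because $G(t)-G(t_1)\le W(t)-W(t_1)+Z(t_1)$, and $Z(t_1)$ is independent of the later levels.

For $K\ge1$, put $g(t):=K\log(2+\bar t)$ and define
\begin{align*}
\cW_j^K&:=\{W_j(t)\ge-K-\omega(t)\text{ for all }t\le T\},\\
\cA_j^K&:=\{W_j(T)\le K,\text{ and }W_j(t)\ge\omega(t)-K,\ \xi_{j,t}\le g(t)\text{ for all }t\le T\}.
\end{align*}

\begin{lemma}[barrier and pair estimates]\label{lem:barrier}
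For large $m$:
\begin{enumerate}
\item[(i)] with probability at least $1-Ce^{-K/2}$, we have $G_j(T)-G_j(t)\le K+\omega(t)$ for all $0\le j\le m$ and $0\le t\le T$;
\item[(ii)] $\prob(\cW_j^K)\le C_K/m$, and $\lim_{K'\to\infty}\limsup_m m\prob(\cW_j^K\setminus\cA_j^{K'})=0$;
\item[(iii)] $\prob(\cA_j^K\cap\cA_{j'}^K)\le C_Ke^{-T-t-\omega(t)/2}$ if $e^t\le j'-j<e^{t+1}$ and $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $t$ is the largest level at which site $j$ violates the inequality, then $G_j$ satisfies the event in \eqref{eq:master} on $[t,T]$, with $x=-\omega(t)$ and $z=K$. For every $j$ in a block $[p,r]$ of $\lceil e^t\rceil$ sites,
\[
V_j(s)\le V_p^-(s)+V_r^+(s)+M,\qquad M:=\max_{p\le p'\le r'\le r}\ \sum_{p'<i\le r'}(1-E_i).
\]
The process $V_p^-+V_r^+$ is a copy of $V_0$ independent of $M$, and replacing $V_j$ by it adds at most $Ce^{-t/2}M$ to $x$. This variable vanishes for $t=0$. Each of its exponential moments is bounded in $t$, by $M\le e^t$ for small $t$ and by Doob's inequality for large $t$. So the block contributes at most $CK\{1+\omega(t)\}e^{-\beta\{K+\omega(t)\}-(T-t)}$. Sum over the $O(e^{T-t})$ blocks and over $t$.

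(ii) The first claim is \eqref{eq:master}, which also disposes of the case $W(T)>K'$. Next, $-K-\omega(t)\le W(t)<\omega(t)-K'$ requires $2\omega(t)>K'-K$. Splitting the walk at $t$ and using \eqref{eq:master} twice bounds this case by
\[
C_K\omega(t)^3\epsilon_t\epsilon_{T-t}/m\le C_K\bar t^{-9/8}/m,
\]
so its sum over such $t$ is $m^{-1}$ times the tail of a convergent series. Finally, $\prob(\cW^K\mid\xi_t=u)\le\prob(\cW^{K+u})\le C_K(1+u)e^{\beta u}/m$. The case $\xi_t>K'\log(2+\bar t)$ therefore contributes at most $C_K(2+\bar t)^{-K'/4}/m$, and we sum over $t$.

(iii) Constants may now depend on $K$, and (ii) covers $t=0$. On $\cA_j^K$, \eqref{eq:Z} gives $Z_j(i)\le Cg(i)$, so $G_j(i)\ge\omega(i)-Cg(i)\ge-C$ for all $i$. Write $g:=g(t)$ and $t':=(t-\lceil C_1g\rceil)_+$, with $C_1$ so large that \eqref{eq:Z} forces $L_j(t'),L_{j'}(t')\le e^t/2$.

Let $z:=\lfloor G_j(t')\rfloor$. Then $|z|\le C(1+\bar t)^2$, by the bounds on the $\xi_{j,i}$ if $t\le T/2$, and by $W_j(T)\le K$ otherwise. Also $G_j(t)\le z+Cg^2$. With $r:=\lceil4e^t\rceil$ and $\tilde V:=V^-_{j-r}+V^+_{j+r}$, for all $s<1$,
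\[
V_j(s)\le\tilde V(s)+V_j(s_t)+2r(1-s_t)\le\tilde V(s)+Cge^{t/2}.
\]
Three events therefore occur:
\begin{enumerate}
\item[1.] $G_j$, computed from the cells within $e^t/2$ of $j$, stays above $-C$ up to level $t'$ and ends at or above $z$;
\item[2.] the same holds at $j'$, with end value at least $\omega(t)-Cg$;
\item[3.] the copy $\tilde G$ of $G$ built from $\tilde V$ satisfies $z+Cg^2+\tilde G(i)-\tilde G(t)\ge0$ on $[t,T]$.
\end{enumerate}
For fixed $z$ they involve disjoint cells and are independent. Removing the restriction on cells only enlarges the first two. Apply \eqref{eq:master} to each and sum over $z$. The factors $e^{\pm\beta z}$ cancel, leaving $Ce^{-T-t-\beta\omega(t)+Cg^2}$. Since $g^2$ is polylogarithmic in $\bar t$, the claim follows. \qed
\end{proof}

Fix $y$ and a bounded window for $j/m$, and call a site \emph{high} if $G_j(T)\ge-y$. Put $\rho:=m^{1/10}$, and call $j$ a \emph{peak} if it is the leftmost maximizer of $F_\cdot(T)$ within distance $\rho$ of $j$. Lemma~\ref{lem:barrier} has three consequences in the window.
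\begin{enumerate}
\item[(a)] The number of sites satisfying $\cA_j^K$ is bounded in $L^2$, by (ii) and (iii). By (ii), the number satisfying $\cW_j^K$ is then uniformly integrable.
\item[(b)] For large $K$, with probability close to one, all high sites satisfy $\cA_j^K$. This follows from (i), (ii) and $W\ge G$.
\item[(c)] The probability of two high sites at a distance in $(\rho,\eta m]$ vanishes as $m\to\infty$ and then $\eta\to0$, by (b) and (iii). In particular, with probability tending to one, every high site is within $\rho$ of a peak at least as high: take the leftmost maximizer within distance $2\rho$.
\end{enumerate}

We next need a sharp first moment. Put $T':=\lfloor T/2\rfloor$, $D(i):=vi-\{H(T)-H(T-i)\}$, and
\[
\cB^K:=\{H(t)\ge vt-K\text{ for }t\le T-T',\ \ D(i)\ge-K\text{ for }i\le T'\}.
\]
For large $m$ and $y\ge0$, we have $\cA^K\subseteq\cB^{2K}$ and $\cB^K\cap\{W(T)\ge-y\}\subseteq\cW^{K+y}$. Let $\mathcal G_N$ be generated by all faces of level above $T-N$, and let $Z^N$ be their contribution to $Z(T)$.

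We use the following conditioned local limit theorem \citep{doney2012,grama2025}. For a centered nonlattice walk $S$ with iid steps of variance $\varsigma^2$ and finite third moment, there is a positive function $R$, with $R(x)\sim x$ at infinity, such that
\begin{equation}\label{eq:llt}
d\,\E\big[\chi(S_d-w);\ \min_{i\le d}S_i\ge-x\big]=R(x)\varphi(w/\sqrt d)\int\chi+o(1).
\end{equation}
Here $\chi$ is continuous with compact support and $\varphi(u):=(2/\pi)^{1/2}\varsigma^{-3}u_+e^{-u^2/(2\varsigma^2)}$. The error is uniform for bounded $x\ge0$ and for $w/\sqrt d$ in compact subsets of $(0,\infty)$. We apply this to steps $v-\xi$ under the tilted law.

\begin{lemma}[first moment]\label{lem:first}
Fix $K$, $N$ and $\chi$, and let the event $\cC$ be determined by the faces of level at most $T-T'$. Put
\[
w_N:=1\big\{\min_{i\le N}D(i)\ge-K\big\}\,e^{N-\beta\{D(N)+Z^N\}}.
\]
Then, with a uniform error,
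\[
m\E\big[1_{\cC\cap\cB^K}\chi(W(T)-Z^N)\mid\mathcal G_N\big]=c_{m,K}R(K+D(N))\,w_N\!\int\!\chi(y)e^{-\beta y}dy+o(1).
\]
The numbers $c_{m,K}$ are bounded in $m$, nondecreasing in $K$, and free of $N$ and $\chi$. If $\cC$ is the sure event and $K$ is large, then $\liminf_mc_{m,K}>0$.
\end{lemma}

\begin{proof}
On the levels up to $T-N$,
\[
m\frac{d\prob}{d\Q}=\kappa_m\{1+o(1)\}T^{3/2}e^{N-\beta D(N)-\beta W(T)},
\]
where $\kappa_m\asymp1$ is free of $N$. Write $W(T)=S+\frac94\log T-D(T')$, with $S:=H(T-T')-v(T-T')$. Under $\Q$, the steps of $D$ from $N$ to $T'$ are independent of $\mathcal G_N$ and of the lower half of the levels. They are also within $O(e^{-T/8})$ in total variation of iid steps. Conditioning on the lower half and applying \eqref{eq:llt} gives the formula, with
\[
c_{m,K}:=2\kappa_m\sqrt T\,\E_\Q\big[\varphi(S/\sqrt{T'});\ \cC,\ H(t)\ge vt-K\text{ for }t\le T-T'\big].
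\]
Lemma~\ref{lem:ballot} gives the stated bounds on $c_{m,K}$.

It remains to discard $S/\sqrt T\notin[\eta,1/\eta]$. Splitting into thirds as before bounds the conditional $\Q$-probability of the event for the upper half by $C\min\{T^{-1},(|S|+\log T)T^{-3/2}\}$. With the two upper bounds of Lemma~\ref{lem:ballot} for the lower half, these values of $S$ contribute $O(\eta)+o(1)$ to either side. This proves uniformity for bounded $Z^N$. For large $Z^N$, both sides are $O(e^{-\beta Z^N})$. \qed
\end{proof}

\subsection{The limit of the peaks}

Let $\mathbb C$ be the space of continuous paths $w$ on the line with $w(0)=0$ and $w(x)=o(|x|)$ at infinity, normed by $\sup|w(x)|/(1+|x|)$. Let $B_m\in\mathbb C$ be piecewise linear, with increment $\delta(1-E_i)$ over $[(i-1)/m,i/m]$. By Donsker's theorem and the H\'ajek--R\'enyi inequality, $B_m$ converges in law in $\mathbb C$ to a two-sided Brownian motion $B$. Define
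\[
\V_x(u;w):=\sup_{p\le x\le r}\{w(r)-w(p)-u(r-p)\},
\]
so that $\delta V_j(1-u\delta)=\V_{j/m}(u;B_m)$. For bounded $x$ and $w$ in a compact set, the optimal intervals for $u\ge1$ are uniformly bounded. Their lengths and the values $\V_x(u;w)$ tend to zero uniformly as $u\to\infty$.

Let $\mathsf L_x(u)$ be the length of the optimal interval for $B$, which is nonincreasing in $u$. The Brownian versions of $D(N)$ and $Z(T)$ are
\[
\mathsf D_x(N):=vN+\int_1^{e^{N/2}}\frac{u^2}2\,d\mathsf L_x(u),\qquad \mathsf Z_x:=\V_x(1;B)+\tfrac12\mathsf L_x(1).
\]
Set
\begin{equation}\label{eq:nu}
\nu_{K,N}(dx):=\{K+\mathsf D_x(N)\}\,1\big\{\min_{i\le N}\mathsf D_x(i)\ge-K\big\}\,e^{N-\beta\{\mathsf D_x(N)+\mathsf Z_x\}}dx.
\end{equation}
For large integers $K$, let $\nu_K$ be the random measure, determined by $B$, such that
\[
\E\int\phi(x,B)\,\nu_K(dx)=\lim_{N\to\infty}\E\int\phi(x,B)\,\nu_{K,N}(dx)
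\]
for all bounded Lipschitz $\phi$ with bounded support in $x$. Let $\nu$ be the increasing limit of the $\nu_K$. This is the truncated derivative construction of a critical chaos, and its existence is part of the next theorem.

Let $\Pi_m$ be the point process of pairs $(j/m,G_j(T))$ over all peaks $j$, with the vague topology on $\mathbb R\times(-\infty,\infty]$.

\begin{theorem}[peaks of the flat profile]\label{thm:peaks}
The measure $\nu$ exists. Almost surely it is locally finite, nonatomic, and positive on every open interval. Every sequence $m\to\infty$ has a subsequence along which $(B_m,\Pi_m)$ converges in law to $(B,\Pi)$, where, given $B$, the process $\Pi$ is Poisson with intensity
\[
c^\star\,\nu(dx)\,e^{-2y/3}dy.
\]
Only the constant $c^\star\in(0,\infty)$ may depend on the subsequence.
\end{theorem}

\begin{proof}
\emph{Step 1: tightness.} Lemmas~\ref{lem:first} and~\ref{lem:barrier}(ii) give $\prob(\cA_j^K)\ge c/m$ for some $K$. By (a) and the Cauchy--Schwarz inequality, with probability at least $c'>0$ some $j\in[0,m]$ satisfies $\cA_j^K$. For that site $G_j(T)\ge-C$, and by \eqref{eq:Z} this remains true using only the cells within $Cm$ of $j$. Apply this with $me^{-t_0}$ in place of $m$, on order $e^{t_0}$ disjoint stretches of cells. These are independent, $F_j(T)\ge F_j(T-t_0)$, and $t_0$ is arbitrary. Hence the maximum of $G_j(T)$ over any window of positive length is tight from below.

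Lemma~\ref{lem:barrier} gives tightness from above and tightness of the number of high sites. Distinct peaks are more than $\rho$ apart. By (c), any limit $\Pi$ has points over every open interval, at most one on each vertical line, and none at infinite height.

\emph{Step 2: being a peak is decided at low levels.} Call $j$ \emph{regular} if both $V_j^\pm(s_{T-T'})$ exceed $3\rho$, while the $E_i$ within distance $\rho$ of $j$ sum to at most $3\rho$. Then all sites within $\rho$ of $j$ have the same optimal interval as $j$ for $s\ge s_{T-T'}$. For smaller $s$, their optimal intervals lie inside that of $j$ at $s_{T-T'}$. So the event $\cC_j$ that $j$ is a regular peak is determined by the faces at $j$ of level at most $T-T'$.

A face of weight at least one and level in $(T/4,T/3]$ makes the maximum on its side at least $ce^{T/8}>3\rho$. Under $\Q$, a side lacks such a face with probability $O(e^{-cT})$, and $d\prob/d\Q\le CT^{3/2}/m$ when $j$ is high. The condition on the $E_i$ fails with probability $O(e^{-c\rho})$. Thus all high sites in a window are regular with probability tending to one.

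Let $\Pi_m^K$ retain the sites satisfying $\cC_j\cap\cB_j^K$. Pass to a subsequence along which $B_m$, $\Pi_m$ and all $\Pi_m^K$ converge jointly, and $c_{m,K}\to c_K$ for every integer $K$. By (b), $\Pi^K$ increases to $\Pi$.

\emph{Step 3: the conditional intensity.} Take $\phi$ as above and $\chi$ Lipschitz with compact support. By (a),
\[
\E\sum_j1_{\cC_j\cap\cB_j^K}\,\phi(j/m,B_m)\,\chi(W_j(T)-Z_j(T))\longrightarrow\E\int\phi(x,B)\chi(y)\,d\Pi^K.
\]
Delete the optimal interval of $j$ at $s_{T-N}$ and close the gap at $j$. The resulting path $B_m^{j,N}$ is $\mathcal G_N$-measurable. Also, $Z_j(T)-Z_j^N$ lies between zero and twice the increment of $B_m$ over the deleted interval. When $B_m$ lies in a compact set, replacing $(B_m,Z_j(T))$ by $(B_m^{j,N},Z_j^N)$ therefore changes each summand by an amount that vanishes uniformly as $N\to\infty$. By tightness of $B_m$ and (a), the total error vanishes as $m\to\infty$ and then $N\to\infty$.

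Now apply Lemma~\ref{lem:first}. The factor $e^{N-\beta D(N)}$ is asymptotically the density of $\Q$ on the top $N$ levels. So Lemma~\ref{lem:ballot} and $R(x)\sim x$ allow us to replace $R(K+D(N))$ by $K+D(N)$, with an error vanishing as $N\to\infty$. For fixed $N$ and $x$, the resulting integrand is bounded. It converges in law to its Brownian version, because the optimal intervals at the finitely many values $u=e^{i/2}$ are almost surely unique and $\prob\{\mathsf D_x(i)=-K\}=0$. Consequently,
\begin{equation}\label{eq:campbell}
\E\int\phi\chi\,d\Pi^K=\lim_{N\to\infty}c_K\int\chi(y)e^{-\beta y}dy\ \E\int\phi(x,B^{x,N})\,\nu^\circ_{K,N}(dx).
\end{equation}
Here $B^{x,N}$ is $B$ after the corresponding deletion, and $\nu^\circ_{K,N}$ is \eqref{eq:nu} with $\mathsf Z_x$ computed from $B^{x,N}$.

For large $K$, the process $\Pi^K$ is not almost surely empty, so $c_K>0$. By \eqref{eq:campbell}, the weighted laws of $(x,B^{x,N})$ then converge weakly, locally in $x$, and so are tight. The deleted piece is independent of $B^{x,N}$, as it is in the discrete model, and its length and oscillation tend to zero in probability. Restoring it therefore does not change the limit, and we may write $B$ and $\nu_{K,N}$ in \eqref{eq:campbell}. Conditioning the left side on $B$ shows that $\nu_K$ exists and that
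\[
\E[\Pi^K\mid B]=c_K\,\nu_K(dx)\,e^{-\beta y}dy.
\]
An atom of $\nu_K$ would give one vertical line infinite conditional mean, contrary to Step 1. So $\nu_K$ is nonatomic, and given $B$, no fixed vertical line carries a point of $\Pi$ with positive probability.

\emph{Step 4: conditional independence.} Let $J_1,\dots,J_d$ be compact rational intervals with disjoint open interval neighborhoods $J_i'$. Let $G_j^i$ be $G_j(T)$ computed from the cells in $mJ_i'$ only. For $j/m\in J_i$, the two fields have the same optimal intervals at $s=1-u\delta$ once $u$ exceeds a tight threshold. Their difference thus converges, jointly with $B_m$ and uniformly on $J_i$, to a continuous function $\Theta_i$ determined by $B$.

By (c), the maximum of $G^i$ over a rational interval $J\subseteq J_i$ converges to
\[
\max\{y-\Theta_i(x):(x,y)\in\Pi,\ x\in J\}.
\]
Group these maxima with the increments of $B$ on $J_i'$. The $d$ groups and the remaining increments of $B$ are independent, since this holds before the limit. Together with $B$, the maxima in group $i$ determine $\Pi$ over $J_i$. So the restrictions of $\Pi$ to the $J_i$ are independent given $B$, and a monotone class argument extends this to disjoint Borel sets.

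A point process with such independent restrictions, at most one point on each vertical line, and almost surely none on any fixed vertical line, is Poisson \citep[Theorem 12.10]{kallenberg2002}. Its intensity is the increasing limit of those in Step 3, with $c^\star:=\lim c_K$. Local finiteness of $\Pi$ makes $c^\star$ finite and $\nu$ locally finite. Step 1 makes $\nu$ positive on open intervals. \qed
\end{proof}

\subsection{The limit of the selected mode}

Suppose that $f$ has mode $y_0\in(a,b)$ and that, for some $\gamma>0$ and $k>1/2$,
\begin{equation}\label{eq:peak}
f(y)=f(y_0)\{1-\gamma|y-y_0|^k+o(|y-y_0|^k)\}\quad\text{as }y\to y_0.
\end{equation}
Put $h_n:=\{\gamma^2nf(y_0)\}^{-1/(2k+1)}$ and $m:=nf(y_0)h_n$, so that $\delta=\gamma h_n^k$. Let $N_n(y)$ be the number of observations up to $y$ minus its mean. The local empirical process is $\mathbb B_n(x):=\delta\{N_n(y_0+xh_n)-N_n(y_0)\}$. With $\tilde B(x):=B(x)-\int_0^x|z|^kdz$, define
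\[
\Gamma(x):=\int_{-\infty}^1\{\V_x(u;\tilde B)-\V_0(u;\tilde B)\}du+\int_1^\infty\{\V_x(u;\tilde B)-\V_x(u;B)\}du.
\]

\begin{theorem}[limit law of the selected mode]\label{thm:mode}
Under \eqref{eq:peak}, almost surely $\Gamma$ is continuous and $0<\int e^{2\Gamma/3}d\nu<\infty$. The pair $\big((\hat y_n-y_0)/h_n,\ \mathbb B_n\big)$ converges in law, locally uniformly in its second coordinate, to $(\zeta_k,B)$, where
\[
\prob(\zeta_k\in dx\mid B)=\frac{e^{2\Gamma(x)/3}\,\nu(dx)}{\int e^{2\Gamma/3}\,d\nu}.
\]
The law of $\zeta_k$ depends only on $k$. Its conditional law given $B$ is almost surely nonatomic and has full support.
\end{theorem}

\begin{proof}
\emph{Step 1: spacings.} Give the label $0$ to the order statistic of rank $\lfloor n\int_a^{y_0}f\rfloor$. Represent the probabilities of the cells as $E_i/\sum E_l$, the sum running over all $n+1$ cells. We may then take $X_i=q_iE_i$, where $q_i\ge1$ is $f(y_0)$ divided by the mean of $f$ on cell $i$.

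The uniform quantile process is $O_\prob(n^{-1/2})$, which is $o_\prob(h_n)$ because $k>1/2$. Hence, locally uniformly in $j/m$, site $j$ is at $y_0+\{j/m+o_\prob(1)\}h_n$ and $q_j=1+\delta\{|j/m|^k+o_\prob(1)\}$. It follows that $\mathbb B_n-B_m\to0$ locally uniformly in probability, and that the path with increments $\delta(1-X_i)$ converges jointly with $B_m$ to $\tilde B$. With probability tending to one, $q_i$ is nondecreasing in $|i|\ge m$ on each side, and
\begin{equation}\label{eq:q}
\begin{aligned}
q_i&\ge1+c\delta|i/m|^k&&\text{for }|i|\ge m,\\
q_i&\le1+C\delta(1\vee|i/m|)^k&&\text{for }|i|\le cn.
\end{aligned}
\end{equation}

Since $\E e^{\pm\delta(E_i-1)}\le e^{\delta^2}$, the sums of $l$ consecutive terms $E_i-1$ in one direction from a fixed site stay within $\delta l+x\sqrt m$ for all $l$, except with probability $2e^{-x}$. Put $\lambda_p:=\Lambda\log(2+|p|/m)$. A union bound over multiples of $\lfloor m\rfloor$, the triangle inequality and Lemma~\ref{lem:barrier}(i) show that, for large $\Lambda$ and with probability arbitrarily close to one,
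\begin{equation}\label{eq:good}
G_p(T)\le\lambda_p,\qquad\Big|\sum_{i\in J}(E_i-1)\Big|\le\delta|J|+\lambda_p\sqrt m
\end{equation}
for all $p$ and all intervals $J$ with endpoint $p$. We work on these events, and constants may depend on $\Lambda$. For $s=1+z\delta$ they give
\begin{align}
\delta\Sigma_s(p,r]&\ge z(r-p)/m-C_K&&(-Km\le p\le r\le Km),\label{eq:near}\\
\delta\Sigma_s(p,r]&\le\{|z|+C-c_1(r/m)^k\}\,r/m&&(0\le p\le r/2,\ r\ge2m),\label{eq:far}
\end{align}
and the mirror image of \eqref{eq:far}. By \eqref{eq:near}, once $z$ exceeds a constant $z_K$, no optimal interval has an endpoint in $[-Km,Km]$, since adding $\lceil m\rceil$ cells would improve it.

By Lemma~\ref{lem:profile}, the criterion to be maximized is $G_j(T)+\Gamma_n(j/m)$, where
\[
\Gamma_n(j/m):=\int_{1-\delta}^\infty(\hat V_j-\hat V_0)s^{-2}ds+\int_0^{1-\delta}(\hat V_j-V_j)s^{-2}ds.
\]

\emph{Step 2: nearby sites.} Let $|j|\le Km$. The first integrand vanishes for $z>z_K$. For bounded $z$, \eqref{eq:far} confines the optimal intervals to $O(m)$ cells around $0$. Hence the parts of both integrals with bounded $z$ converge to the corresponding parts of $\Gamma$, uniformly in $j$.

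It remains to consider $s\le s^*:=1-u\delta$ with $u$ large. There the optimal intervals of $V_j$ lie in a window on which $E_i\le X_i\le\bar qE_i$, with $\bar q:=1+C_K\delta$. Thus $\hat V_j(s)\le V_j(s)$ and $\hat V_j(\bar qs)\ge\bar qV_j(s)$, so
\[
0\le\int_0^{s^*}(V_j-\hat V_j)s^{-2}ds\le\int_{s^*/\bar q}^{s^*}V_js^{-2}ds\le C_K\V_{j/m}(u;B_m).
\]
The right side tends to zero in probability, uniformly in $j$, as $u\to\infty$.

The same truncations apply to $\Gamma$. Locally uniformly in $x$, its first integrand vanishes for very negative $u$, and $\V_x(u+C_K;B)\le\V_x(u;\tilde B)\le\V_x(u;B)$ for large $u$. So $\Gamma$ is continuous, and $(B_m,\Gamma_n)$ converges in law to $(B,\Gamma)$, locally uniformly.

\emph{Step 3: distant sites.} Let $j=xm$ with $x$ large; negative $j$ are symmetric. For $z\ge-1$, put $\Delta(z):=\delta\{\hat V_j(s)-\hat V_0(s)\}$, and let $(p,r]$ be optimal for $\hat V_j(s)$. Fix a large $K_0$.

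Suppose first that $p\ge K_0m$. By \eqref{eq:q}, there is a fixed $\eta>0$ with $q_i\le(1+q_p)/2$ for $0<i\le\eta p$. Optimality gives $\Sigma_s(0,p]\le0$, so by \eqref{eq:good},
\[
s\le\frac1p\sum_{i=1}^pq_iE_i\le q_p(1+C\delta)-\frac\eta4(q_p-1)\le q_p(1-\delta),
\]
where the last inequality uses \eqref{eq:q} and the size of $K_0$. Thus $X_i\ge sE_i/(1-\delta)$ for $i>p$, and \eqref{eq:good} gives $\delta\hat V_j(s)\le2s\lambda_j$. By \eqref{eq:near}, $\delta\hat V_0(s)\ge2z-C$. Since $\delta\lambda_j\to0$ uniformly, $\Delta(z)\le3\lambda_j-z$.

Suppose next that $p<K_0m$. If $z>z_{K_0}$, then $p<0$, and so $\Delta(z)\le0$. If $z\le c_1x^k/2$, then \eqref{eq:far} gives $\Delta(z)\le\delta\Sigma_s(p\vee0,r]\le-c_1x^k/4$. For large $x$ these two ranges cover all $z$.

In either case $\Delta\le3\lambda_j+1$ everywhere, $\Delta\le0$ for $z\ge3\lambda_j$, and $\Delta\le-cx^k$ on $[c_1x^k/4,c_1x^k/2]$. On the last interval $s$ is bounded, because $\delta(n/m)^k=O(1)$. The second integral in $\Gamma_n$ is nonpositive, so
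\[
G_j(T)+\Gamma_n(j/m)\le C\lambda_j^2-cx^{2k}.
\]
By Step 2 and Theorem~\ref{thm:peaks}, the maximum over $|j|\le m$ is tight. All maximizing sites are therefore $O_\prob(m)$.

\emph{Step 4: conclusion.} Take a subsequence as in Theorem~\ref{thm:peaks}. By Step 2 and (c), the maximizers over $|j|\le Km$, divided by $m$, converge jointly with $B_m$ to the location of the point of $\Pi$ that maximizes $y+\Gamma(x)$ over $|x|\le K$. Given $B$, the points $(x,y+\Gamma(x))$ are Poisson with the product intensity $c^\star e^{\beta\Gamma(x)}\nu(dx)\,e^{-\beta y}dy$. The highest of them is therefore unique, and its location has law proportional to $e^{\beta\Gamma}\nu$ on $[-K,K]$, whatever the value of $c^\star$.

By Step 3, these laws lose no mass as $K\to\infty$. Hence $\int e^{\beta\Gamma}d\nu<\infty$, and the unrestricted maximizers have the stated limit. The limit is the same along every subsequence. Lemma~\ref{lem:profile} and Step 1 transfer it to $(\hat y_n,\mathbb B_n)$. \qed
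\end{proof}

\section{Illustration}

Consider the standard normal density truncated to $[-3,3]$, the example used by \cite{wl2024}. Here $k=2$, $\gamma=1/2$ and $f(0)\approx0.400$, so $h_n\approx(10/n)^{1/5}$ and $\hat y_n/h_n$ converges in law to $\zeta_2$. As $\zeta_2$ has no atom at zero, the rate is exact. Since it has no atoms even given $B$, the estimator is not asymptotically equivalent to any estimator whose limit is a function of the limiting local empirical process.

We do not have a closed form for the distribution function of $\zeta_k$, and we prove no rate for the distributional convergence. The argument runs over $T=\lfloor\log m\rfloor$ levels, and $n=200$ gives only $m\approx44$ and $T=3$ in this example. The approximation may therefore require very large samples.

\end{document}
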